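# A Ravine Accelerated Cubic Regularization Method for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization and its adaptive and momentum variants reduce the standard measure of second-order optimality at the rate $\mathcal O(T^{-1/3})$. We show that this exponent can be improved for every level-bounded objective with a Lipschitz Hessian. The gain is governed by the largest corank $m$ of the Hessian at a second-order critical point of the initial level set, whatever the number of variables. For $m\ge2$ we obtain the rates $\mathcal O(T^{-1/3-1/(m-1)})$ deterministically and $\mathcal O(T^{-1/3-2/m})$ in expectation. For $m\le1$ the rate is linear. The method needs no problem constants, and these rates need no Kurdyka–Łojasiewicz (KŁ) property. The best previous exponents of this kind, due to Sun and Bao, concern first-order points on a cube and involve the ambient dimension in place of $m$.

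## 1 Introduction

We look for second-order critical points of the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$
where $f$ is nonconvex and has an $L$-Lipschitz Hessian. Let $\lambda_1(x)\le\dots\le\lambda_d(x)$ be the eigenvalues of $\nabla^2f(x)$, and set $\lambda_{d+1}=+\infty$. As in [15], we measure optimality by
$$\mu(x)=\max\Big\{\sqrt{\|\nabla f(x)\|/L},\ -\tfrac{2}{3L}\lambda_1(x)\Big\}.\tag{1.2}$$
Cost is counted in *queries*, each of which returns $f$, $\nabla f$ and $\nabla^2f$ at one point.

Let $q_x$ be the quadratic Taylor polynomial of $f$ at $x$. The cubic regularization method (CR) [10, 15] repeats the step
$$x^+\in\arg\min_z\ q_x(z)+\tfrac L6\|z-x\|^3.\tag{1.3}$$
Cartis et al. [5] made the penalty adaptive (ARC), and Wang et al. [20] added momentum to CR. Gao and Ng [8] combined the two ideas in ARCm. Their global theorem gives $\min_{k\le T}\mu(x_k)=\mathcal O(T^{-1/3})$, for a measure equal to (1.2) up to constant factors. For level-bounded objectives with KŁ exponent $\theta$, they also extend the local rates of Zhou et al. [22], which are sublinear when $\theta<1/3$. All of these are the rates of plain CR.

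Uniformly over all objectives and dimensions, the exponent $1/3$ is optimal [4]. Recent work therefore saves Hessian evaluations [1], assumes more smoothness [11], or fixes the dimension [19, 3, 12]. The best results of the last kind are those of Sun and Bao, who determine the cost of finding a first-order $\epsilon$-stationary point on $[0,1]^d$. It is of order $\epsilon^{-3(d-1)/(2(d+2))}$ for deterministic methods when $d\ge3$ [17], and $\epsilon^{-3d/(2(d+6))}$ for randomized methods when $d\ge5$ [18]. For large $d$, both are essentially the $\epsilon^{-3/2}$ of CR.

We show that only the degenerate directions have to be paid for. Define
$$\mathcal L=\{x:f(x)\le f(x_0)\},\qquad \mathcal X=\{x\in\mathcal L:\mu(x)=0\},\qquad m_*=\max_{x\in\mathcal X}\dim\ker\nabla^2f(x).$$
For bounded $\mathcal L$, the numbers of queries compare as follows. The target is $\mu\le\sqrt{\epsilon/L}$, which implies $\|\nabla f\|\le\epsilon$.

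| Method | Criticality | Deterministic | Randomized |
|---|---|---|---|
| CR, ARC, ARCm | second order | $\epsilon^{-3/2}$ | |
| Sun and Bao (on a cube) | first order | $\epsilon^{-\frac{3(d-1)}{2(d+2)}}$, $d\ge3$ | $\epsilon^{-\frac{3d}{2(d+6)}}$, $d\ge5$ |
| This paper, $m_*\ge2$, any $d$ | second order | $\epsilon^{-\frac{3(m_*-1)}{2(m_*+2)}}$ | $\epsilon^{-\frac{3m_*}{2(m_*+6)}}$ |
| This paper, $m_*\le1$, any $d$ | second order | $\log(1/\epsilon)$ | |

The contributions, in the order of presentation, are these.

- We develop cubic regularization with ravine search (CRr) and prove a nonasymptotic bound with an absolute constant (Theorem 2.1). Up to that constant, its expected cost never exceeds the classical bound for CR.
- We give a deterministic version (Theorem 3.1). In corank one its cost is logarithmic in the accuracy.
- We remove all knowledge of problem constants and obtain the rates of the abstract (Theorem 4.1). This is our main result.
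- In corank one, under a Łojasiewicz inequality with any exponent, the distance to $\mathcal X$ also decays linearly (Theorem 4.2).

The closest work is [17, 18]. The pattern of sampling, descending and then exploring a connected set of low cells is used in [18] for $d\ge5$; random warm starts for local search go back to Aldous [2]. Trapping a descent path by cuts appears in [14, 3, 12], and [17] balances the cuts against cubic steps. Eliminating the nondegenerate variables is the classical Lyapunov–Schmidt reduction. Ravines entered optimization with Gelfand and Tsetlin [9], and Davis et al. [7] use them to obtain nearly linear local convergence under fourth-order growth.

What is new here is a global search on a ravine that is curved, unknown and only locally defined. A descent path may leave one patch of the ravine and later return to it, so a solver for a cube cannot simply be applied patch by patch. We bound the work over all visits to a patch at once, and we locate the ravine at constant amortized cost per point.

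## 2 The Proposed CRr Algorithm

CRr takes $L$, a threshold $\gamma>0$, an integer $1\le m\le d$ and a tolerance $\delta$. Throughout,
$$r=\frac{\gamma}{10^4L},\qquad 0<\delta\le r/2,\qquad \Delta=f(x_0)-\inf f.$$
Dividing $f$ and $\gamma$ by $L$ changes neither $r$ nor $\mu$. **The algorithms, propositions, lemmas and proofs of Sections 2 and 3 are therefore written for $L=1$ and $\gamma=10^4r$.** Numerical constants are not optimized.

Balls $B(x,R)$ are closed. An $\eta$-*net* of a set is a maximal subset with pairwise distances greater than $\eta$. In a $k$-dimensional ball of radius $R$ it has at most $(1+2R/\eta)^k$ points. Ties are broken by fixed measurable rules.

**Patches.** The algorithm stores certain nearly critical points, called *anchors*. For an anchor $a$, let $U$ be the span of the eigenvectors of $\nabla^2f(a)$ with eigenvalues below $\gamma$, and let $V=U^\perp$. The *patch* of $a$ is
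$$Z=\{a+u+v:\ u\in U,\ v\in V,\ \|u\|\le3r,\ \|v\|\le3r\}.$$
We write $u_z$ for the $U$-component of $z-a$. Let $v(u)$ minimize $f(a+u+v)$ over $\|v\|\le3r$, and put
$$P(u)=a+u+v(u),\qquad g(u)=f(P(u)).$$
The image of $P$ is the *ravine*. The algorithm approximates its points by Newton's method in the variable $v$.

**Descent.** For $w\ge\delta$, the routine $\mathrm{Descend}(w)$ repeats $x\leftarrow x^+$ until $f(x)$ has dropped by at least $10w^3$. If one of these steps has length at most $\delta$, the whole algorithm stops and returns the end point of that step.

**Parameters.** The sample size and the mesh are
$$n=(\gamma/\delta)^{3m/(m+6)},\qquad w=\delta n^{1/3},\qquad\text{so that}\qquad (w/\delta)^3=n,\quad(\gamma/w)^m=n^2.\tag{2.1}$$

---

**Algorithm 1** Cubic regularization with ravine search (CRr)

1. Set $x=x_0$, with no anchors. If $w>r/6$, take cubic steps until one has length at most $\delta$, and return its end point. Otherwise call $\mathrm{Descend}(w)$.
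2. **Start a sweep** at the level $t=f(x)$, with $A=\{x\}$ and $x$ unvisited.
3. While $A$ has an unvisited point $y$, **visit** it: compute $y^+$ and apply the first case that fits.
   - **(a) New anchor.** Suppose $\|y^+-y\|\le r$ and $y^+$ is farther than $r$ from every anchor. Make $a=y^+$ an anchor. Draw $\lceil n\rceil$ independent uniform points from $\{u\in U:\|u\|\le3r\}$. For each of them compute a point $p$ with $\|p-P(u)\|\le w$, and then $p^+$. Replace $x$ by the point of lowest value among $x$ and these $p^+$. Call $\mathrm{Descend}(w)$ and go to Step 2.
   - **(b) Progress.** If $f(y^+)<t-w^3$, set $x=y^+$ and go to Step 2.
   - **(c) Expansion.** Let $W$ be the span of the eigenvectors of $\nabla^2f(y)$ with eigenvalues below $\gamma/2$. For each $\xi$ in a $w/4$-net of $W\cap B(0,2w)$, let $c$ minimize $q_y$ on $B(y+\xi,w/2)$. Add $c$ to $A$ if $q_y(c)\le t+\frac43w^3$ and $\operatorname{dist}(c,A)>w/2$.
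4. When every point of $A$ has been visited, call $\mathrm{Descend}(w)$.

---

The choice (2.1) has a simple meaning. At resolution $w$, the ravine of a patch has about $n^2$ cells. After $n$ samples, only about $n$ cells lie below the best sample, and the sweeps can enter each of them only a bounded number of times. A sweep that runs out of points has enclosed the current point in a basin of depth $\mathcal O(w^3)$, where $\mathcal O(n)$ cubic steps finish the work.

### 2.1 Global Convergence

We use two assumptions. Lemma 4.1 will show that the second one is automatic for level-bounded objectives.

**Assumption 2.1.** The Hessian of $f$ is $L$-Lipschitz on $\mathbb R^d$, and $\Delta<\infty$.

**Assumption 2.2.** We have $\lambda_{m+1}\ge\gamma$ on the set $S=\{x\in\mathcal L:\mu(x)\le r\}$.

Let $K\in[1,\infty]$ be the supremum of the sizes of the $r$-nets of $S$. It does not depend on $\delta$. We first collect the standard properties of a cubic step.

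**Proposition 2.1** (cf. [15]). *Let $s=x^+-x$. Then:*

1. *$f(x+\tau s)\le f(x)-\tau^2\|s\|^3/12$ for all $\tau\in[0,1]$.*
2. *$\mu(x^+)\le\|s\|$ and $\lambda_1(x)\ge-\|s\|/2$.*
3. *$f(x^+)\le f(z)+\|z-x\|^3/3$ for all $z$.*

*Proof.* The Lipschitz condition gives $|f(z)-q_x(z)|\le\|z-x\|^3/6$ and $\|\nabla f(z)-\nabla q_x(z)\|\le\|z-x\|^2/2$. The first bound and the definition of $x^+$ give item 3.

By [15, (2.5) and Proposition 1], the matrix $\nabla^2f(x)+\frac12\|s\|I$ is positive semidefinite and maps $s$ to $-\nabla f(x)$. Hence $\lambda_1(x)\ge-\frac12\|s\|$, $\lambda_1(x^+)\ge-\frac32\|s\|$ and $\|\nabla f(x^+)\|\le\|s\|^2$. This is item 2. It also follows that $\nabla f(x)^\top s\le0$, and so
$$q_x(x+\tau s)-f(x)=(\tau-\tfrac{\tau^2}2)\nabla f(x)^\top s-\tfrac{\tau^2}4\|s\|^3\le-\tfrac{\tau^2}4\|s\|^3.$$
Adding the Taylor error $\tau^3\|s\|^3/6$ proves item 1. ∎

Two consequences will be used often. First, $\mathrm{Descend}(w)$ takes at most $120(w/\delta)^3+1$ steps. Second, along the whole polygonal path that it traces, $f$ never exceeds its starting value.

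The next two lemmas describe a patch. Their proofs are in the appendix.

**Lemma 2.1.** *Let $a\in S$. Then $\dim U\le m$, the minimizer $v(u)$ is unique, and the following hold.*

1. *$\|v(u)\|\le r/4$, $\nabla_Vf(P(u))=0$ and $\|v(u)-v(u')\|\le\|u-u'\|/4$.*
2. *On $Z$ we have $\nabla^2_{UU}f\preceq2\gamma I$, $\nabla^2_{VV}f\succeq\frac\gamma2I$ and $f(z)\ge g(u_z)+\frac\gamma4\|z-P(u_z)\|^2$.*
3. *$f\ge f(a)-27r^3$ on $B(a,4r)$, and $f>f(a)$ at the points of $Z$ with $\|v\|=3r$.*
4. *If $e=\|v-v(u)\|\le r$, then $k$ Newton steps for $f(a+u+\cdot)$ from $v$ leave an error of at most $\gamma(e/\gamma)^{2^k}$.*

**Lemma 2.2.** *If $a\in S$ and $w\le r/6$, all the points $p$ and $p^+$ in case (a) can be computed and evaluated with $\mathcal O(n)$ queries. The constant is absolute.*

We now analyze the sweeps, so $w\le r/6$ in the next two lemmas.

**Lemma 2.3.** *In a sweep at level $t$, every $y\in A$ satisfies $f(y)\le t+4w^3$. Every anchor lies in $S$. If Step 4 is reached, the algorithm stops there.*

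*Proof.* An added point $c$ is within $5w/2$ of the point that was expanded. Hence $f(c)\le t+\frac43w^3+\frac16(\frac52w)^3\le t+4w^3$. After Step 1 we have $t\le f(x_0)-10w^3$, so each $y^+$ lies in $\mathcal L$. Proposition 2.1(2) then shows that anchors lie in $S$.

Consider an expansion at $y$. Here $f(y^+)\ge t-w^3$, so $\|y^+-y\|^3\le60w^3$. Proposition 2.1 gives
$$\lambda_1(y)\ge-2w,\qquad f(z)\ge t-w^3-\tfrac13\|z-y\|^3\quad\text{for all }z.\tag{2.2}$$
Let $z=y+h$ with $\|h\|\le2w$ and $f(z)\le t$. Then $q_y(z)\le t+\frac43w^3$, while (2.2) gives $q_y(y+h/2)\ge t-\frac32w^3$. Therefore
$$\tfrac14h^\top\nabla^2f(y)h=q_y(y)+q_y(z)-2q_y(y+h/2)\le9w^3.$$
Let $h_\perp$ be the component of $h$ orthogonal to $W$. It follows that $\frac\gamma2\|h_\perp\|^2\le36w^3+2w\|h\|^2\le44w^3$, and hence $\|h_\perp\|\le w/4$. So $z$ belongs to one of the balls $B(y+\xi,w/2)$. The corresponding point $c$ is within $w$ of $z$ and passes the test on $q_y$. After the expansion, $c$ is within $w/2$ of $A$, and thus $\operatorname{dist}(z,A)\le3w/2$.

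If Step 4 is reached, all points of $A$ have been expanded. Consequently
$$N:=\{z:f(z)\le t,\ \operatorname{dist}(z,A)\le3w/2\}=\{z:f(z)\le t,\ \operatorname{dist}(z,A)<2w\}.$$
This set is both open and closed in $\{f\le t\}$, and it contains $x$. The path of Descend therefore stays in $N$. By (2.2), $f>t-3w^3$ on $N$. A drop of $10w^3$ is impossible, so Descend ends with a step of length at most $\delta$. ∎

To count the visits, we attach to each anchor $a$ the continuous function
$$\Phi(u)=\min_{z\in B(a,2r)}\Big\{f(z)+\tfrac13\big(\|z-P(u)\|+w\big)^3\Big\},\qquad u\in U,\ \|u\|\le3r.$$
It is used only in the analysis. Let $\phi_a$ be its smallest value over the samples drawn for $a$. Let $\nu_a$ be the measure of $\{\Phi<\phi_a\}$ under the sampling distribution.

By Proposition 2.1(3), each sample gives $f(p^+)\le\Phi(u)$. Since $f(x)$ never increases, every sweep that starts after the creation of $a$ has level
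$$t\le\phi_a-10w^3.\tag{2.3}$$

**Lemma 2.4.** *In the whole run, the number of visits of types (b) and (c) is at most*
$$\frac{216\Delta}{r^3}+\sum_{a}\big(2n+26n^2\nu_a\big),$$
*where the sum is over the anchors.*

*Proof.* Give each such visit a *scale* $\rho=2^iw$, with $i\ge0$ an integer. For type (c), take $\rho=w$. For type (b), choose $\rho$ with $\rho^3<t-f(y^+)\le8\rho^3$. In both cases $f(y^+)\ge t-8\rho^3$ and $f(y)\le t+4\rho^3$. By Proposition 2.1,
$$\|y^+-y\|\le6\rho,\qquad f(z)\ge t-8\rho^3-\tfrac13\|z-y\|^3\quad\text{for all }z.\tag{2.4}$$
A visit with $\rho>r/6$ has type (b) and lowers $f(x)$ by more than $(r/6)^3$. There are at most $216\Delta/r^3$ of these.

If $\rho\le r/6$, then $y^+$ is within $r$ of an existing anchor $a$, because case (a) did not apply. We charge the visit to $a$, and note that $\|y-a\|\le2r$. From now on we fix $a$ and $\rho$.

*Step 1: the visited point is close to the ravine.* Put $e=\|y-P(u_y)\|$, so that $e\le3r$. Lemma 2.1(2) and (2.4) give
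$$\tfrac\gamma4e^2\le f(y)-g(u_y)\le12\rho^3+re^2.$$
Thus $e^2\le96\rho^3/\gamma\le\rho^2/64$. Define
$$D_y=\{u\in U:\|u-u_y\|\le\rho/10\}.$$
This ball lies inside the sampling ball, and its measure is
$$(\rho/(30r))^{\dim U}\ge(\rho/\gamma)^m=2^{im}/n^2.$$
Since $P$ is $\frac54$-Lipschitz,
$$\|P(u)-y\|\le\rho/4\qquad\text{for }u\in D_y.\tag{2.5}$$

*Step 2: with at most one exception, $D_y\subseteq\{\Phi<\phi_a\}$.* Taking $z=y$ in the definition of $\Phi$ gives $\Phi\le t+4w^3+\rho^3$ on $D_y$. If $\rho=w$, this is below $\phi_a$ by (2.3). If $\rho>w$, the first visit of this scale charged to $a$ lowers the level by more than $\rho^3$. All later ones have $t\le\phi_a-10w^3-\rho^3$, and the inclusion follows again.

*Step 3: no point lies in more than $13$ of the balls $D_y$.* Suppose the balls of the visits $y_1,\dots,y_k$, listed in time order, have a common point. By (2.5), the $y_j$ are within $\rho/2$ of each other.

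These visits belong to different sweeps. For $\rho=w$, the reason is that the points of $A$ are more than $w/2$ apart. For $\rho>w$, each of the visits ends its sweep.

Their levels satisfy $t_{j+1}\le t_j-\rho^3$. For $\rho=w$, this holds because consecutive sweeps differ in level by at least $w^3$. For $\rho>w$, it is the definition of the scale. Applying (2.4) at $y_1$ with $z=y_k$, we get
$$t_1-8\rho^3-\tfrac1{24}\rho^3\le f(y_k)\le t_1-(k-1)\rho^3+4\rho^3.$$
Hence $k\le13$.

Comparing measures, at most $1+13\cdot2^{-im}n^2\nu_a$ visits of scale $2^iw$ are charged to $a$. The number of scales not exceeding $r/6$ is at most $\log_2(\gamma/w)\le2n$. Summing over $i$ completes the proof. ∎

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and put*
$$n=\Big(\frac{\gamma}{L\delta}\Big)^{\frac{3m}{m+6}},\qquad Q=1+\frac{L^2\Delta}{\gamma^3}+\min\Big\{Kn,\ \frac{\Delta}{L\delta^3}\Big\}.$$
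*Algorithm 1 always stops and returns a point $x\in\mathcal L$ with $\mu(x)\le\delta$. For an absolute constant $C$, its expected number of queries is at most $CQ$. For each $\zeta\in(0,1)$, it uses at most $C(Q+n\log(1/\zeta))$ queries with probability at least $1-\zeta$.*

*Proof.* The value $f(x)$ never increases, and the output is the end point of a cubic step of length at most $\delta$. So the output is correct. The cubic steps of Step 1 and of all calls of Descend number at most $12\Delta/\delta^3+1$.

Suppose $w>r/6$. At most $12\Delta/r^3$ steps are longer than $r$. All other steps end in $S$, which is covered by at most $K$ balls of radius $r$. By Lemma 2.1(3), the values of $f$ on the part of $S$ inside one ball differ by at most $27r^3$. That part therefore contains at most $2+324(r/\delta)^3=\mathcal O(n)$ iterates. The cost is $\mathcal O(Q)$.

Now suppose $w\le r/6$. The anchors lie in $S$ and are more than $r$ apart. Each is preceded by its own completed call of Descend. Their number is thus at most
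$$J=\big\lfloor\min\{K,\ \Delta/(10w^3)\}\big\rfloor,\qquad\text{and}\qquad Jn\le Q.$$
There are at most $J+2\le3K$ calls of Descend, each of cost $\mathcal O(n)$. Together with the first paragraph, this bounds their total cost by $\mathcal O(Q)$. A visit uses two queries. By Lemmas 2.2–2.4, the algorithm stops after
$$\mathcal O(Q+nY)\ \text{ queries},\qquad Y=\sum_an\nu_a.$$

It remains to bound $Y$. Condition on the history up to the creation of $a$, which determines $\Phi$. Let $G(c)=\Pr[\Phi(u)<c]$ for a uniform sample $u$. Left continuity of $G$ gives $\Pr[G(\Phi(u))\le s]\ge s$ for $s\in[0,1]$. Since $\nu_a$ is the minimum of $G(\Phi(u))$ over the samples,
$$\Pr[\nu_a>s]\le(1-s)^n\le e^{-ns}.$$
So, conditionally, $\mathbb E[n\nu_a]\le1$ and $\mathbb E[e^{n\nu_a/2}]\le2$. Successive conditioning gives $\mathbb EY\le J$ and $\mathbb Ee^{Y/2}\le2^J$. The first inequality proves the bound in expectation. The second, with Markov's inequality, proves the tail bound. ∎

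**Remark 2.1.** The dimension $d$ does not appear in Theorem 2.1, although $K$ may be large for a particular objective. Here is a class on which $K$ is also bounded independently of $d$. Let $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$. Suppose that $\nabla^2_{x''x''}f\succeq\gamma I$, that $\|\nabla^2_{x'x''}f\|\le\kappa\gamma$, and that $\|x'\|\le D$ on $\mathcal L$. Assumption 2.2 holds by the Courant–Fischer theorem. The minimizer in $x''$ is a $\kappa$-Lipschitz function of $x'$, and at every point of $S$ the block $x''$ is within $r/4$ of it. Hence $K\le(1+4(1+\kappa)D/r)^m$.

## 3 CRr with Deterministic Search

Without sampling, we confine the descent path by walls placed across the ravine. Fix an anchor $a\in S$, a nonempty compact set $F\subseteq\{u\in U:\|u\|\le2r\}$ and a mesh $w\in[\delta,r/2]$. The routine $\mathrm{Wall}(F,w)$ has three steps.

1. For each $u$ in a $w$-net of $F$, compute $p\in a+u+V$ with $\|p-P(u)\|\le w$.
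2. For each such $p$, minimize $q_p$ over $\{z\in B(p,3w):u_z\in F\}$. Call the minimizer a *candidate*.
3. Replace $x$ by the point of lowest value among $x$ and the candidates, and call $\mathrm{Descend}(w)$.

For $j\ge0$ we use the meshes $w_j$ defined by
$$h_j=\max\{\delta,\ 2^{-j-1}r\},\qquad w_j=\delta\,(h_j/\delta)^{\frac{m-1}{m+2}}.$$
Put $\beta=3(m-1)/(m+2)$ and $\ell=\log_2(\gamma/\delta)$. Then $\delta\le w_j\le h_j\le r/2$, and
$$(h_j/w_j)^{m-1}=(w_j/\delta)^3=(h_j/\delta)^\beta.\tag{3.1}$$

---

**Algorithm 2** Deterministic CRr

1. Set $x=x_0$, with no anchors.
2. Take cubic steps until one has length at most $r$.
3. If $x$ is farther than $r$ from every anchor, make $a=x$ an anchor, call $\mathrm{Wall}(F,w_0)$ and go to Step 2. Here $F=\{u\in U:\|u\|=2r\}$, or $F=\{0\}$ if $U=\{0\}$.
4. Otherwise fix an anchor $a$ within $r$ of $x$. In orthonormal coordinates of $U$, let $R=[-2r,2r]^{\dim U}$. As $R$ changes, write $\Omega=R\cap B(0,2r)$.
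5. For $j=0,1,\dots$, as long as $\operatorname{diam}R>\delta/6$, do the following for each coordinate in turn:
   - let $F$ be the intersection of $\Omega$ with the hyperplane that bisects $R$ in this coordinate;
   - call $\mathrm{Wall}(F,w_j)$ if $F\ne\emptyset$;
   - replace $R$ by the half that contains $u_x$.
6. Return $x^+$.

---

**Lemma 3.1.** *All candidates lie in $Z$. Unless the algorithm stops during $\mathrm{Wall}(F,w)$, we have $f(x)<\min_Fg$ afterwards. If $F$ is connected or has at most two points, and its net has $M$ points, the call uses $\mathcal O(M+(w/\delta)^3+\log\ell)$ queries.*

*Proof.* The $V$-component of a candidate has norm at most $r/4+4w<3r$, so the candidate lies in $Z$.

Let $u^*$ minimize $g$ on $F$, and take a net point within $w$ of it. The corresponding $p$ satisfies $\|P(u^*)-p\|\le\frac54w+w\le3w$. The Taylor error on $B(p,3w)$ is at most $\frac92w^3$, so this candidate has value at most $g(u^*)+9w^3$. Descend then lowers the value by at least $10w^3$.

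By Lemma 2.1(4), any one point $p$ can be computed from $v=0$ in $\mathcal O(\log\ell)$ Newton steps. If $F$ is connected, its net can be ordered so that each point after the first is within $2w$ of an earlier one. The approximation at that earlier point is a start with error at most $3w/2\le r$. One Newton step reduces the error below $w$. Adding the cost of Descend gives the count. ∎

**Lemma 3.2.** *If Step 6 is reached, then $\|x^+-x\|\le\delta$.*

*Proof.* Every anchor lies in $S$ by Step 2. Suppose an anchor has $U=\{0\}$. In the call of Wall that follows, the path of Descend cannot leave $Z$, by Lemma 2.1(3). So it cannot go below $g(0)$, and the algorithm stops by Lemma 3.1. Hence the anchor of Step 4 has $U\ne\{0\}$.

Put $Z_\Omega=\{z\in Z:u_z\in\Omega\}$. We claim that, from Step 4 on,
$$x\in Z_\Omega\qquad\text{and}\qquad f(x)<\min_{\partial\Omega}g,\tag{3.2}$$
where the boundary is taken in $U$. At Step 4 this holds because of the wall built when $a$ was created.

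If (3.2) holds, then $f>f(x)$ on the boundary of $Z_\Omega$, by Lemma 2.1(2)–(3) and $f(x)\le f(a)$. The candidates of the next wall lie in $Z_\Omega$, and the path of Descend cannot reach the boundary of this set. After the call we also have $f(x)<\min_Fg$. The boundary of the new $\Omega$ is contained in the union of $F$ and the old boundary. This proves (3.2) by induction, and the same argument gives $x^+\in Z_\Omega$ at Step 6.

At Step 6, let $h=\operatorname{diam}\Omega\le\delta/6$, and let $u^*$ minimize $g$ on $\Omega$. By (3.2), $u^*$ is interior. Thus $P(u^*)$ is an interior minimizer of $f$ on $Z_\Omega$, and the gradient vanishes there. For any $u'\in\partial\Omega$, Lemma 2.1(2) gives
$$f(x^+)\le f(x)<g(u')\le f(a+u'+v(u^*))\le g(u^*)+\gamma h^2.$$
The same lemma now gives $\|z-P(u_z)\|\le2h$ for both $z=x$ and $z=x^+$. Hence $\|x^+-x\|\le4h+\frac54h\le\delta$. ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $K<\infty$, and put $\ell=\log_2(\gamma/(L\delta))$. Algorithm 2 returns a point $x\in\mathcal L$ with $\mu(x)\le\delta$. Its number of queries is at most*
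$$C_m\Big(\frac{L^2\Delta}{\gamma^3}+K\Big(\frac\gamma{L\delta}\Big)^{\frac{3(m-1)}{m+2}}\Big)\quad\text{if }m\ge2,\qquad C_1\Big(\frac{L^2\Delta}{\gamma^3}+K\log\ell+\ell\Big)\quad\text{if }m=1,$$
*where $C_m$ depends only on $m$.*

*Proof.* Correctness follows from Lemma 3.2 and Proposition 2.1. There are at most $K$ anchors, so Step 2 takes at most $12\Delta/r^3+K+1$ steps in total.

A wall of Step 3 is a point or a sphere of radius $4h_0$ and dimension at most $m-1$. A wall of round $j$ in Step 5 is a convex subset of a cube of side at most $8h_j$ and dimension at most $m-1$. By (3.1) and Lemma 3.1, a wall with mesh $w_j$ costs
$$\mathcal O_m\big((h_j/\delta)^\beta+\log\ell\big).$$
This bounds the cost of Step 3 as claimed.

Round $j$ has at most $m$ walls, and it takes place only if $2^j<24\sqrt m\,r/\delta$. For $m\ge2$ we have $\beta>0$. Summing over the rounds then gives $\mathcal O_m((\gamma/\delta)^\beta+\ell\log\ell)=\mathcal O_m((\gamma/\delta)^\beta)$.

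For $m=1$, all meshes equal $\delta$, and the wall of round $j$ is the midpoint of the interval $R$. Apart from Newton's method it costs $\mathcal O(1)$ queries. We start Newton's method from the approximation already computed at an end point of $R$. The initial error is at most $\delta+2^{-j-1}r\le r$. Since $\delta<24\cdot2^{-j}r$, this error is also at most $2^{-j-1}\gamma$, and $j+1\le\ell$. By Lemma 2.1(4), at most $1+\log_2(\ell/(j+1))$ steps are needed. The sum of these numbers over $j+1\le\ell$ is $\mathcal O(\ell)$. ∎

## 4 CRr with Unknown Constants

ARC and ARCm need no problem constants. We obtain the same property by the classical device of interleaving guesses [13].

For $i\ge1$, let $L_i=2^i$, $\gamma_i=2^{-i}$ and $r_i=\gamma_i/(10^4L_i)$. With these constants, consider the following processes. Every run starts from $x_0$.

- CR with penalty $L_i$.
- Algorithm 2 with $m=1$, run successively for $\delta=2^{-2^j}r_i$, $j=1,2,\dots$
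- For each $2\le m\le d$ and each of Algorithms 1 and 2, successive runs for $\delta=2^{-j}r_i$, $j=1,2,\dots$

Enumerate all the processes. The adaptive method **ARCr** gives query number $T$ to the $k$-th process when $T/2^{k-1}$ is an odd integer. So each process receives a fixed positive fraction of the queries. A process that breaks down because its constants are wrong stays idle.

After $T$ queries, the output $z_T$ is a queried point of $\mathcal L$ that minimizes (1.2) computed with $L=1$. Changing $L$ in (1.2) changes $\mu$ by at most a constant factor.

### 4.1 Global Convergence

**Lemma 4.1.** *Let Assumption 2.1 hold, let $\mathcal L$ be bounded, and put $m=\max\{1,m_*\}$. For all large $i$, Assumptions 2.1 and 2.2 hold with the constants $(L_i,\gamma_i,m)$, and $K<\infty$.*

*Proof.* We have $L_i\ge L$ for large $i$, and $K$ is finite because $\mathcal L$ is compact. Suppose Assumption 2.2 fails for infinitely many $i$. Then there are points $x_i\in\mathcal L$ with
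$$\|\nabla f(x_i)\|\le L_ir_i^2,\qquad\lambda_1(x_i)\ge-\tfrac32L_ir_i,\qquad\lambda_{m+1}(x_i)<\gamma_i.$$
All three right-hand sides tend to zero. An accumulation point of the $x_i$ thus lies in $\mathcal X$ and has corank at least $m+1$, a contradiction. ∎

**Theorem 4.1.** *Under Assumption 2.1, ARCr satisfies $\mu(z_T)=\mathcal O(T^{-1/3})$. If $\mathcal L$ is bounded, the following stronger bounds hold, with constants depending on $f$ and $x_0$.*

1. *If $m_*\le1$, then $\mu(z_T)=\mathcal O(e^{-cT})$ for some $c>0$.*
2. *If $m_*\ge2$, then*
$$\mu(z_T)=\mathcal O\Big(T^{-\frac13-\frac1{m_*-1}}\Big)\qquad\text{and}\qquad\mathbb E\,\mu(z_T)=\mathcal O\Big(T^{-\frac13-\frac2{m_*}}\Big).$$

*All bounds except the last one hold on every run. They remain valid for the deterministic method obtained by omitting Algorithm 1.*

*Proof.* The first claim follows from Proposition 2.1, applied to a CR process with $L_i\ge L$. For the others, fix $i$ and $m$ as in Lemma 4.1, and consider only the processes with these constants. For large $T$, each has received at least $c_0T$ queries, for some $c_0>0$.

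If $m=1$, Theorem 3.1 shows that the first $j$ runs cost $\mathcal O(2^j)$ queries in total. They reach $\mu=\mathcal O(2^{-2^j})$, which proves item 1.

If $m\ge2$, the first $j$ runs of Algorithm 2 cost $\mathcal O(2^{\beta j})$ queries and reach $\mu=\mathcal O(2^{-j})$. The first bound of item 2 follows because $1/\beta=\frac13+\frac1{m-1}$.

Finally, let $\alpha=3m/(m+6)\ge3/4$, and let $N_j$ be the cost of the first $j$ runs of Algorithm 1. The tail bound of Theorem 2.1 and Minkowski's inequality give $\mathbb EN_j^2=\mathcal O(2^{2\alpha j})$. For a suitable constant $C'$ we therefore have
$$\Pr[\mu(z_T)>C'2^{-j}]\le\Pr[N_j>c_0T]=\mathcal O(2^{2\alpha j}/T^2).$$
Moreover, $\mu(z_T)$ is bounded by a constant multiple of $\mu(x_0)$. Let $k=\lfloor\alpha^{-1}\log_2T\rfloor$. Since $2\alpha>1$,
$$\mathbb E\,\mu(z_T)=\mathcal O\Big(2^{-k}+T^{-2}\sum_{j=1}^k2^{(2\alpha-1)j}\Big)=\mathcal O(T^{-1/\alpha}),$$
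and $1/\alpha=\frac13+\frac2m$. ∎

**Remark 4.1.** The corank is a property of the objective and places no restriction on it, since $m_*\le d$ always holds. The exponent of [8] is thus improved for every level-bounded objective, a class on which [8] bases its local analysis. Whenever $m_*<d$, our query exponents are also strictly smaller than those of [17, 18] in dimension $d$. There is no conflict with [4], whose hard functions and dimensions change with the accuracy.

**Remark 4.2.** For bounded $\mathcal L$, Theorem 4.1 only needs the Hessian to be Lipschitz on a neighborhood of $\mathcal L$. As $i\to\infty$, both $r_i$ and the lengths of the cubic steps started near $\mathcal L$ tend to zero uniformly. For large $i$, all queries and all Taylor estimates of the processes used in the proof stay in that neighborhood.

### 4.2 Local Convergence

Near minimizers that satisfy an error bound, CR already converges quadratically [21, 16]. Our interest is in flatter points, where the rates of [8, 22] are sublinear.

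**Definition 4.1.** The function $f$ satisfies a *Łojasiewicz inequality* at $\bar x$ if there are $b>0$ and $\theta\in(0,1)$ such that
$$|f(x)-f(\bar x)|^{1-\theta}\le b\,\|\nabla f(x)\|\qquad\text{for all }x\text{ near }\bar x.$$

This is the two-sided form of the KŁ inequality used in [8]. The two forms coincide at local minimizers.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $\mathcal L$ be bounded, and let $m_*\le1$. If $f$ satisfies a Łojasiewicz inequality at each point of $\mathcal X$, with arbitrary exponents, then $\operatorname{dist}(z_T,\mathcal X)=\mathcal O(e^{-cT})$ for some $c>0$.*

The proof is in the appendix. The theorem concerns the distance to $\mathcal X$; it does not assert that $z_T$ has a single limit.

**Remark 4.3.** ARCm does not have this property. Take $f(x)=|x|^{1/\theta}$ with $\theta<1/3$, and a small $x_0\ne0$. The penalty of ARCm is bounded below, so its cubic step satisfies $|s_k|=\mathcal O(|x_k|^{(1-\theta)/(2\theta)})$. Its momentum term is $\mathcal O(s_k^2)$. Hence $x_{k+1}/x_k\to1$, and the convergence is sublinear.

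## 5 Conclusion and Future Works

On level-bounded objectives, a search along the ravine improves the exponent of cubic regularization, and the improved exponent depends only on the corank of the Hessian. In corank one the global rate is linear. Acceleration of Newton's method at singular solutions has been studied locally, under additional regularity; see [6] and its references. Our global rates use only a Lipschitz Hessian.

Three questions remain. First, our exponents equal the optimal ones for the $m$-dimensional cube when $m\ge3$ (deterministic) and $m\ge5$ (randomized), but we have not proved a lower bound for the unconstrained class studied here. Second, [17] in dimension 2 and [18] in dimensions 2, 3 and 4 obtain somewhat smaller exponents for first-order points. We do not know whether those carry over to second-order points and coranks 2, 3 and 4. Third, our bounds count queries. The auxiliary computations are exponential in $m$ (an expansion solves up to $17^m$ trust-region subproblems), the constants are large, and we report no experiments. A practical version is left open.

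## A Some Technical Proofs

We again normalize so that $L=1$ and $\gamma=10^4r$.

### A.1 Proof for Lemma 2.1

Assumption 2.2 gives $\dim U\le m$. The set $Z$ is convex and lies in $B(a,5r)$, so on $Z$ the Hessian differs from $\nabla^2f(a)$ by at most $5r$. The matrix $\nabla^2f(a)$ is block diagonal with respect to $U\oplus V$. Hence, on $Z$,
$$\nabla^2_{UU}f\preceq2\gamma I,\qquad\nabla^2_{VV}f\succeq\tfrac\gamma2I,\qquad\|\nabla^2_{VU}f\|\le5r.$$
In particular, $v(u)$ is unique.

Since $\nabla^2f(a)u\in U$, we have $\|\nabla_Vf(a+u)\|\le r^2+\frac12(3r)^2\le6r^2$. Strong convexity gives $\|v(u)\|\le12r^2/\gamma\le r/4$. So the minimizer is interior, and $\nabla_Vf(P(u))=0$. Next,
$$\tfrac\gamma2\|v(u)-v(u')\|\le\|\nabla_Vf(a+u+v(u'))-\nabla_Vf(a+u'+v(u'))\|\le5r\|u-u'\|.$$
This proves item 1. The last inequality of item 2 follows from strong convexity in $v$.

For $\|z-a\|\le4r$, the bounds $\|\nabla f(a)\|\le r^2$ and $\lambda_1(a)\ge-\frac32r$ give
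$$f(z)-f(a)\ge-4r^3-12r^3-\tfrac{64}6r^3\ge-27r^3.$$
This applies to $z=P(u)$. If $\|v\|=3r$, then $\|v-v(u)\|\ge2r$, and item 2 gives $f(a+u+v)\ge f(a)-27r^3+\gamma r^2>f(a)$. This proves item 3.

If $e\le r$, the segment from $v$ to $v(u)$ stays in the patch. The inverse of $\nabla^2_{VV}f$ has norm at most $2/\gamma$ there. The error after one Newton step is therefore at most $\frac2\gamma\cdot\frac{e^2}2=e^2/\gamma\le r$. Induction proves item 4. ∎

### A.2 Proof for Lemma 2.2

Put $\eta=(w/r)^{1/4}\le1$, and take an $\eta r$-net of the sampling ball. By (2.1), its size is at most
$$(7/\eta)^m=(2401\,r/w)^{m/4}\le(\gamma/w)^{m/4}=\sqrt n.$$
At each net point, run Newton's method from $v=0$ to accuracy $w$. By Lemma 2.1, this takes at most $\lceil\log_2\log_2(\gamma/w)\rceil$ steps. That number is $\mathcal O(\sqrt n)$ because $\gamma/w\le n^2$. The whole net thus costs $\mathcal O(n)$ queries.

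For a sample $u$, start from the approximation at the nearest net point. Since $w=\eta^4r$ and $\eta^3\le6^{-3/4}$, the initial error is at most $w+\eta r/4\le\eta r$. Two Newton steps reduce it to at most $(\eta r)^4/\gamma^3\le w$. Two more queries give $p^+$ and its value. So each sample costs at most four queries. ∎

### A.3 Proof for Theorem 4.2

Take constants as in Lemma 4.1, so that Assumption 2.2 holds with $m=1$. Fix $\bar x\in\mathcal X$. Decreasing $\theta$ preserves the Łojasiewicz inequality near $\bar x$, so we may assume $\theta\le1/2$. We claim that
$$\operatorname{dist}(x,\mathcal X)=\mathcal O\big(\|\nabla f(x)\|^{\theta/(1-\theta)}\big)\qquad\text{for }x\text{ near }\bar x.\tag{A.1}$$

Apply Lemma 2.1 with $a=\bar x$, so that $P(0)=\bar x$, and write $u=u_x$. Strong convexity in $v$ gives $\|x-P(u)\|\le2\|\nabla f(x)\|/\gamma$. The gradient is Lipschitz on $Z$, so $\|\nabla f(P(u))\|=\mathcal O(\|\nabla f(x)\|)$. If $U=\{0\}$, then (A.1) follows at once.

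Otherwise identify $U$ with $\mathbb R$. By the implicit function theorem, $g$ is continuously differentiable and $|g'(u)|=\|\nabla f(P(u))\|$. Hence
$$|g-g(0)|^{1-\theta}\le b\,|g'|\qquad\text{near }0.\tag{A.2}$$
Let $u'$ be the point of the segment $[0,u]$ that is closest to $u$ and satisfies $g(u')=g(0)$. Strictly between $u'$ and $u$, (A.2) shows that $|g-g(0)|^\theta$ is monotone, with slope at least $\theta/b$ in absolute value. Therefore
$$|u-u'|\le\tfrac b\theta|g(u)-g(0)|^\theta=\mathcal O\big(|g'(u)|^{\theta/(1-\theta)}\big).$$

The function $g$ is constant on $[0,u']$, since an interior extremum with a different value would violate (A.2). If $u'\ne0$, the interior points of this segment are mapped by $P$ to local minimizers of $f$ with value $f(\bar x)$. As $\mathcal X$ is closed, $P(u')\in\mathcal X$. This is also true when $u'=0$. Since $P$ is Lipschitz, (A.1) follows.

Finitely many of these neighborhoods cover the compact set $\mathcal X$, and $\mu$ is bounded away from zero on the rest of $\mathcal L$. So there is an $\omega>0$ such that $\operatorname{dist}(x,\mathcal X)=\mathcal O(\mu(x)^\omega)$ on $\mathcal L$. Theorem 4.1(1) completes the proof. ∎
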